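\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A Short Proof of the PCO Oracle Inequality]{A Short Proof of the PCO Oracle Inequality for the Warped Kernel Estimator of a Drift Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marie and Rosier proved an oracle inequality for a warped kernel estimator of the drift of a diffusion, computed from independent paths, with a bandwidth selected by penalized comparison to overfitting (PCO). We give a short proof of their theorem. Splitting the sample bounds the error of the selection criterion directly in terms of the loss of the estimator, so neither a concentration inequality for U-statistics nor a variance estimate is needed. The argument also improves the remainder term and removes the lower bound on the bandwidths.
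\end{abstract}
\maketitle
\noindent
\textbf{MSC2020 subject classifications.} 62G05 ; 62M05.
\tableofcontents

%
\section{Introduction}\label{section_introduction}
Let $X^1,\dots,X^N$ be the solutions of
\begin{equation}\label{main_equation}
X_{t}^{i} = x_0 +\int_{0}^{t}b(X_{s}^{i})ds +\int_{0}^{t}\sigma(X_{s}^{i})dW_{s}^{i}
\textrm{ $;$ }t\in [0,T],
\end{equation}
where $T > 0$ and $x_0\in\mathbb R$ are fixed and $W^1,\dots,W^N$ are independent Brownian motions. These paths are observed continuously, and the function to be estimated is $b$.

The classical theory of drift estimation uses one long ergodic path (see Kutoyants \cite{KUTOYANTS04}). Nonparametric estimators built from many paths on a fixed time interval are more recent (see Comte and Genon-Catalot \cite{CGC20}, Denis et al. \cite{DDM21}, Della Maestra and Hoffmann \cite{DMH22}, Marie and Rosier \cite{MR23}). The one considered here was introduced by Marie and Rosier \cite{MR24}, after the work of Chagny \cite{CHAGNY15} on warped kernels. Fix $t_0\in [0,T)$, put $\tau := T - t_0$, write $p_t(x_0,.)$ for the density of $X_{t}^{1}$, and set
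\begin{displaymath}
f(x) :=\frac{1}{\tau}\int_{t_0}^{T}p_t(x_0,x)dt,
\qquad
F(x) :=\int_{-\infty}^{x}f(z)dz.
\end{displaymath}
Given a kernel $K$ and a bandwidth $h > 0$, the warped kernel estimator is
\begin{displaymath}
\widehat b_{N,h} :=\frac{1}{N}\sum_{i = 1}^{N}\Phi_{h}^{i}
\quad {\rm with}\quad
\Phi_{h}^{i}(x) :=\frac{1}{\tau}\int_{t_0}^{T}K_h(F(x) - F(X_{t}^{i}))dX_{t}^{i}.
\end{displaymath}
The main result of \cite{MR24}, Theorem 3.2, says that the bandwidth selected by the PCO method performs almost as well as the best one in a finite collection. The function $F$ is treated as known in that theorem, and also in this note.

The PCO method is due to Lacour, Massart and Rivoirard \cite{LMR17}, who analyzed it for density estimation with the exponential inequality for U-statistics of Houdr\'e and Reynaud-Bouret \cite{HRB03}. It has since been adapted to regression (see Halconruy and Marie \cite{HM20}) and to diffusions (see \cite{MR23,MR24} and Marie and Sacko \cite{MS25}). The proof in \cite{MR24}, which is the only one we know for this theorem, follows the scheme of \cite{LMR17}. Four estimates on $\Phi_{h}^{i}$ feed three deviation lemmas, whose proofs are in \cite{MR23}: one for degenerate U-statistics, one for diagonal terms and one for linear terms. The error of the criterion is then compared with the sum of the squared bias and the variance, and this sum is in turn compared with the loss.

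We compare the error of the criterion with the loss directly. For each split of the sample, the first part determines a direction, and only the projections of the second part on that direction have to be controlled. Conditionally on the first part, they are sums of independent real random variables. So the whole proof consists of one exponential moment bound for a single path (Proposition \ref{exponential_bound}), which comes from It\^o's formula, and one lemma (Lemma \ref{splitting_lemma}), which comes from Jensen's and Markov's inequalities.

Several ingredients are borrowed. Writing the criterion as a loss plus a cross term is also the first step of \cite{LMR17,MR24}. Expressing an off-diagonal sum as an average over splits is the classical starting point of decoupling (see Bourgain and Tzafriri \cite{BT87} and Vershynin \cite{VERSHYNIN}). Bounding $\|y + Z\|$ from below by projecting on the direction of $y$ is a device of Kwapie\'n and Woyczy\'nski (see de la Pe\~na and Montgomery-Smith \cite{DLPMS95}, Proposition 1). Controlling an occupation integral by It\^o's formula for a second primitive is familiar from the theory of local times (see Revuz and Yor \cite{RY99}, Chapter VI).

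The exponential bound is stated in Section \ref{section_exponential_bound} and the oracle inequality in Section \ref{section_PCO}. Both are proved in Section \ref{section_proofs}. For numerical experiments, see \cite{MR24}, Section 4.

\medskip\noindent
\textbf{Notations and basic definitions:}
\begin{itemize}
 \item A kernel is an integrable function $K :\mathbb R\rightarrow\mathbb R$ with integral $1$, and $K_h := h^{-1}K(h^{-1}.)$.
 \item $\|.\|_p$ is the norm of $\mathbb L^p(\mathbb R,dx)$, for $p\in [1,\infty]$.
 \item For a nonnegative kernel $\delta$, the Hilbert space $\mathbb L_{\delta}^{2} :=\mathbb L^2(\mathbb R,\delta(x)dx)$ has scalar product $\langle .,.\rangle_{\delta}$ and norm $\|.\|_{\delta}$.
 \item $S$ denotes a subset of $\{1,\dots,N\}$, $S^c$ its complement, and $\sum_S$ the sum over all $2^N$ subsets.
\end{itemize}

%
\section{Exponential bound on the warped kernel estimator}\label{section_exponential_bound}
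The two assumptions of this section are implied by Assumptions 2.1, 2.3 and 3.1 of \cite{MR24}, with the supports normalized as they are there.

\begin{assumption}\label{assumption_b_sigma}
Both $b$ and $\sigma$ are Lipschitz continuous, and $0 <\inf|\sigma|\leqslant\sup|\sigma| <\infty$.
\end{assumption}

\begin{remark}\label{F_properties}
Under Assumption \ref{assumption_b_sigma}, Theorem 1.2.(i) of Menozzi et al. \cite{MPZ21} shows that $p_t(x_0,.)$ exists, and provides $\mathfrak c\geqslant 1$ and a continuous function $\theta : [0,T]\rightarrow\mathbb R$ such that
\begin{displaymath}
\mathfrak c^{-1}t^{-1/2}e^{-\mathfrak c(x -\theta_t)^2/t}
\leqslant p_t(x_0,x)\leqslant\mathfrak ct^{-1/2}
\textrm{ $;$ }\forall (t,x)\in (0,T]\times\mathbb R.
\end{displaymath}
We only need the following consequence, which is also used in \cite{MR24}: the probability density $f$ is bounded away from $0$ on compact sets. In particular, $F$ is a homeomorphism from $\mathbb R$ onto $(0,1)$, and it maps $f(x)dx$ to Lebesgue's measure.
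\end{remark}

\noindent
The loss is weighted by a second kernel $\delta$.

\begin{assumption}\label{assumption_K}
The kernel $K$ is even, continuous and vanishes outside $[-1,1]$. The kernel $\delta$ is nonnegative, bounded and vanishes outside $[-\Delta,\Delta]$ for some $\Delta > 0$.
\end{assumption}

\noindent
Fix $\kappa\in (0,1)$. The largest admissible bandwidth is
\begin{displaymath}
\Delta_0 :=\kappa(F(-\Delta)\wedge (1 - F(\Delta))).
\end{displaymath}
By Remark \ref{F_properties},
\begin{displaymath}
I := F^{-1}([F(-\Delta) -\Delta_0,F(\Delta) +\Delta_0])
\end{displaymath}
is a compact interval containing $[-\Delta,\Delta]$, and $f_1 :=\inf_If > 0$. For $h\in (0,\Delta_0]$ and $|x|\leqslant\Delta$, the function $K_h(F(x) - F(.))$ is bounded by $\|K\|_{\infty}/h$ and vanishes outside $I$. Hence $\mathbb E(\Phi_{h}^{i}(x)^2)$ is bounded on $[-\Delta,\Delta]$, and (a jointly measurable version of) $\Phi_{h}^{i}$ is a square-integrable random element of $\mathbb L_{\delta}^{2}$, depending only on $W^i$. Its mean is
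\begin{displaymath}
b_h(x) :=\int_{-\infty}^{\infty}K_h(F(x) - F(z))b(z)f(z)dz
= [K_h\ast ((b\circ F^{-1})\mathbf 1_{(0,1)})](F(x)).
\end{displaymath}
The next proposition says that the one-dimensional projections of $\Phi_{h}^{i}$ are sub-exponential, uniformly in $h$.

\begin{proposition}\label{exponential_bound}
Under Assumptions \ref{assumption_b_sigma} and \ref{assumption_K}, one can find $\mathfrak c_{\ref{exponential_bound}} > 0$ such that, for all $h\in (0,\Delta_0]$ and all $u\in\mathbb L_{\delta}^{2}$ with $\|u\|_{\delta}\leqslant 1$,
\begin{displaymath}
\mathbb E[\exp(\langle\Phi_{h}^{1} - b_h,u\rangle_{\delta})]
\leqslant\exp(\mathfrak c_{\ref{exponential_bound}}\|u\|_{\delta}^{2}).
\end{displaymath}
\end{proposition}

%
\section{Risk bound for the PCO bandwidth selection method}\label{section_PCO}
Take any $h_0\in (0,\Delta_0]$ and any nonempty finite set $\mathcal H_N\subset [h_0,\Delta_0]$. The adaptive estimator of \cite{MR24} is $\widehat b_N :=\widehat b_{N,\widehat h}$, where
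\begin{equation}\label{PCO_criterion}
\widehat h\in\arg\min_{h\in\mathcal H_N}
\{\|\widehat b_{N,h} -\widehat b_{N,h_0}\|_{\delta}^{2} + {\rm pen}(h)\}
\quad {\rm and}\quad
{\rm pen}(h) :=\frac{2}{N^2}\sum_{i = 1}^{N}\langle\Phi_{h}^{i},\Phi_{h_0}^{i}\rangle_{\delta}.
\end{equation}

\begin{theorem}\label{risk_bound_PCO}
Let Assumptions \ref{assumption_b_sigma} and \ref{assumption_K} hold. For $\lambda > 0$, put
\begin{equation}\label{epsilon_definition}
\varepsilon := (1 +\mathfrak c_{\ref{exponential_bound}})
\left(\sqrt{\frac{\lambda}{N}}\vee\frac{\lambda}{N}\right).
\end{equation}
On an event of probability at least $1 - 4|\mathcal H_N|e^{-\lambda}$,
\begin{equation}\label{oracle_norm}
\|\widehat b_N - b\|_{\delta}\leqslant
\min_{h\in\mathcal H_N}\|\widehat b_{N,h} - b\|_{\delta} +
2\|b_{h_0} - b\|_{\delta} +\frac{2\|b\|_{\delta}}{N} + 14\varepsilon.
\end{equation}
On the same event, for all $\vartheta\in (0,1)$,
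\begin{equation}\label{oracle_square}
\begin{split}
\|\widehat b_N - b\|_{\delta}^{2}\leqslant{} &
(1 +\vartheta)\min_{h\in\mathcal H_N}\|\widehat b_{N,h} - b\|_{\delta}^{2}\\
& +\frac{\mathfrak c_{\ref{risk_bound_PCO}}}{\vartheta}
\left[\|b_{h_0} - b\|_{\delta}^{2} +\frac{1 +\lambda}{N} +\frac{\lambda^2}{N^2}\right],
\end{split}
\end{equation}
where $\mathfrak c_{\ref{risk_bound_PCO}} := 4(2\|b\|_{\delta} + 14(1 +\mathfrak c_{\ref{exponential_bound}}))^2$ depends on none of $N$, $h_0$, $\mathcal H_N$, $\lambda$, $\vartheta$.
\end{theorem}

\noindent
Some comments on this statement:
\begin{itemize}
 \item Theorem 3.2 of \cite{MR24} is Inequality (\ref{oracle_square}) with unspecified constants and with the larger term $(1 +\lambda)^3/N$ in place of $(1 +\lambda)/N +\lambda^2/N^2$. It is therefore contained in Theorem \ref{risk_bound_PCO}.
 \item The conditions $t_0 > 0$ and $Nh_{0}^{3}\geqslant\Delta_{0}^{3}$ of \cite{MR24} are not needed, and neither is the differentiability of $K$, $\delta$ and $\sigma$. Since $F^{-1}$ is $f_{1}^{-1}$-Lipschitz on $F(I)$, for $|x|\leqslant\Delta$,
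 \begin{align*}
 |b_{h_0}(x) - b(x)| & =
 \left|\int_{-1}^{1}K(y)[b(F^{-1}(F(x) + h_0y)) - b(x)]dy\right|\\
 & \leqslant f_{1}^{-1}\|K\|_1\|b\|_{\rm Lip}h_0.
 \end{align*}
 One may now take $h_0\leqslant N^{-1/2}$, and then the whole bracket in (\ref{oracle_square}) is of order $(1 +\lambda)/N$ for $\lambda\leqslant N$.
 \item The diffusion enters the proof only through Proposition \ref{exponential_bound}. The theorem thus holds for empirical means of i.i.d. families $(\Phi_{h}^{i})_h$ in any real separable Hilbert space, provided that they satisfy the bound of that proposition.
\end{itemize}

%
\section{Proofs}\label{section_proofs}
Besides Remark \ref{F_properties} and It\^o's formula, two textbook facts are used. First, $\mathbb E[\exp(M_T -\langle M\rangle_T/2)]\leqslant 1$ for every continuous local martingale $M$ started from $0$. Second, the stochastic Fubini theorem (see Protter \cite{PROTTER05}, Chapter IV): if $X$ is a semimartingale and $H_t(x)$ is bounded and measurable for the product of the predictable and Borel $\sigma$-fields, then $\int H_t(x)dX_t$ has a version which is jointly measurable in $(\omega,x)$, and integration in $x$ against a finite signed measure commutes almost surely with the stochastic integral.

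%
\subsection{Proof of Proposition \ref{exponential_bound}}
We omit the superscript $1$. Fix $h\in (0,\Delta_0]$ and a unit vector $u\in\mathbb L_{\delta}^{2}$. The constants $\mathfrak c_1,\mathfrak c_2$ below depend on neither $h$ nor $u$.

\medskip\noindent
\textbf{Step 1.} Put $k(x,z) := K_h(F(x) - F(z))$. By the stochastic Fubini theorem,
\begin{displaymath}
\xi :=\langle\Phi_h,u\rangle_{\delta} =\int_{t_0}^{T}g(X_t)dX_t
\quad {\rm with}\quad
g(z) :=\frac{1}{\tau}\int_Ik(x,z)u(x)\delta(x)dx.
\end{displaymath}
The function $g$ is continuous and vanishes outside $I$. The function $k$ is symmetric, and the substitution $y = F(x)$ gives $\int_I|k(x,z)|dx\leqslant\|K\|_1/f_1$ for all $z$. So, by the Cauchy-Schwarz inequality,
\begin{displaymath}
\|g\|_{2}^{2}\leqslant
\frac{\|\delta\|_{\infty}\|K\|_1}{\tau^2f_1}\int_I\int_I|k(x,z)|u(x)^2\delta(x)dxdz
\leqslant\frac{\|\delta\|_{\infty}\|K\|_{1}^{2}}{\tau^2f_{1}^{2}} =:\mathfrak c_1.
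\end{displaymath}

\medskip\noindent
\textbf{Step 2.} There is no such uniform bound on $\|g\|_{\infty}$, so we cancel the term $g^2$ of the quadratic variation against an It\^o correction. Fix a continuous probability density $\chi$ vanishing outside $I$, and set
\begin{displaymath}
G(z) := 4\int_{-\infty}^{z}(\|g\|_{2}^{2}\chi(y) - g(y)^2)dy.
\end{displaymath}
This function is $C^1$, vanishes outside $I$ and satisfies $|G|\leqslant 4\mathfrak c_1$. It\^o's formula for a primitive of $G$ reads
\begin{displaymath}
\int_{t_0}^{T}G(X_t)dX_t =\int_{X_{t_0}}^{X_T}G(z)dz -\frac{1}{2}\int_{t_0}^{T}(\sigma^2G')(X_t)dt.
\end{displaymath}
With $v := g + G$ and $M_t :=\int_{t_0}^{t}(v\sigma)(X_s)dW_s$, it follows that
\begin{equation}\label{Ito_decomposition}
\xi = M_T -\frac{1}{2}\langle M\rangle_T -\int_{X_{t_0}}^{X_T}G(z)dz +\int_{t_0}^{T}q(X_t)dt,
\end{equation}
where $q := vb +\sigma^2(v^2 + G')/2$. Outside $I$, $q = 0$. On $I$, the inequalities $vb\leqslant b^2/(2\sigma^2) +\sigma^2v^2/2$ and $v^2\leqslant 2g^2 + 2G^2$ give
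\begin{displaymath}
q\leqslant\frac{b^2}{2\sigma^2} +\sigma^2\left(2g^2 + 2G^2 +\frac{G'}{2}\right)
=\frac{b^2}{2\sigma^2} + 2\sigma^2(G^2 +\|g\|_{2}^{2}\chi),
\end{displaymath}
which is bounded on $I$ uniformly in $h$ and $u$. Moreover, $\|G\|_1$ is at most $4\mathfrak c_1$ times the length of $I$. So (\ref{Ito_decomposition}) yields $\xi\leqslant M_T -\langle M\rangle_T/2 +\mathfrak c_2$ for some constant $\mathfrak c_2$, and hence $\mathbb E(e^{\xi})\leqslant e^{\mathfrak c_2}$.

\medskip\noindent
\textbf{Step 3.} Replacing $u$ by $-u$ gives $\mathbb E(e^{-\xi})\leqslant e^{\mathfrak c_2}$, so $|\mathbb E(\xi)|\leqslant\mathfrak c_2$ by Jensen's inequality. The centered variable $\zeta :=\xi -\mathbb E(\xi) =\langle\Phi_h - b_h,u\rangle_{\delta}$ thus satisfies $\mathbb E(e^{|\zeta|})\leqslant 2e^{2\mathfrak c_2} =:\mathfrak c_{\ref{exponential_bound}}$. For $s\in [0,1]$, expanding the exponential gives
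\begin{displaymath}
\mathbb E(e^{s\zeta})\leqslant 1 + s^2\mathbb E(e^{|\zeta|})
\leqslant\exp(\mathfrak c_{\ref{exponential_bound}}s^2).
\end{displaymath}
This is the required bound for the vector $su$.\qed

%
\subsection{Proof of Theorem \ref{risk_bound_PCO}}
It is convenient to measure the loss from $b^* := (1 - 1/N)b_{h_0}$ and to return to $b$ at the end. For $h\in\mathcal H_N$, set
\begin{displaymath}
R_h :=\|\widehat b_{N,h} - b^*\|_{\delta}
\quad {\rm and}\quad
U_h :=\frac{1}{N^2}\sum_{i\neq j}\langle\Phi_{h}^{i} - b^*,\Phi_{h_0}^{j} - b_{h_0}\rangle_{\delta}.
\end{displaymath}
The following lemma, proved in Subsubsection \ref{section_proof_lemma}, bounds $U_h$ in terms of the random loss $R_h$.

\begin{lemma}\label{splitting_lemma}
Let $h\in\mathcal H_N$, $\lambda > 0$, and let $\varepsilon$ be given by (\ref{epsilon_definition}). Under Assumptions \ref{assumption_b_sigma} and \ref{assumption_K}, with probability at least $1 - 4e^{-\lambda}$,
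\begin{displaymath}
|U_h|\leqslant 6\varepsilon(R_h +\varepsilon).
\end{displaymath}
\end{lemma}

%
\subsubsection{Steps of the proof}
We first rewrite the criterion, and then apply the lemma.

\medskip\noindent
\textbf{Step 1.} The penalty cancels the diagonal terms of $-2\langle\widehat b_{N,h},\widehat b_{N,h_0}\rangle_{\delta}$, so the criterion in (\ref{PCO_criterion}) equals
\begin{displaymath}
\|\widehat b_{N,h}\|_{\delta}^{2} +\|\widehat b_{N,h_0}\|_{\delta}^{2}
-\frac{2}{N^2}\sum_{i\neq j}\langle\Phi_{h}^{i},\Phi_{h_0}^{j}\rangle_{\delta}.
\end{displaymath}
Write
\begin{displaymath}
\langle\Phi_{h}^{i},\Phi_{h_0}^{j}\rangle_{\delta} =
\langle\Phi_{h}^{i},b_{h_0}\rangle_{\delta} +
\langle\Phi_{h}^{i} - b^*,\Phi_{h_0}^{j} - b_{h_0}\rangle_{\delta} +
\langle b^*,\Phi_{h_0}^{j} - b_{h_0}\rangle_{\delta}.
\end{displaymath}
After summing over $i\neq j$ and dividing by $N^2$, the first term gives $\langle\widehat b_{N,h},b^*\rangle_{\delta}$, the second gives $U_h$, and the third does not involve $h$. Therefore $\widehat h$ minimizes $R_{h}^{2} - 2U_h$ over $\mathcal H_N$.

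\medskip\noindent
\textbf{Step 2.} With probability at least $1 - 4|\mathcal H_N|e^{-\lambda}$, the bound of Lemma \ref{splitting_lemma} holds for all $h\in\mathcal H_N$. On this event, for any $h\in\mathcal H_N$, Step 1 gives
\begin{displaymath}
R_{\widehat h}^{2} - R_{h}^{2}\leqslant 2(U_{\widehat h} - U_h)
\leqslant 12\varepsilon(R_{\widehat h} + R_h) + 24\varepsilon^2.
\end{displaymath}
Hence $R_{\widehat h}\leqslant R_h + 14\varepsilon$: this is trivial if $R_{\widehat h} + R_h\leqslant 12\varepsilon$, and otherwise it follows on dividing by $R_{\widehat h} + R_h$. By the triangle inequality,
\begin{displaymath}
\|\widehat b_N - b\|_{\delta}\leqslant
\|\widehat b_{N,h} - b\|_{\delta} + 2\|b^* - b\|_{\delta} + 14\varepsilon.
\end{displaymath}
Since $b^* - b = (1 - 1/N)(b_{h_0} - b) - b/N$, this proves (\ref{oracle_norm}). Inequality (\ref{oracle_square}) follows by squaring, because
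\begin{displaymath}
(x + y + z)^2\leqslant (1 +\vartheta)x^2 +\frac{4}{\vartheta}(y^2 + z^2)
\end{displaymath}
for all real $x,y,z$ and $\vartheta\in (0,1)$; take $y = 2\|b_{h_0} - b\|_{\delta}$ and $z = 2\|b\|_{\delta}/N + 14\varepsilon$.\qed

%
\subsubsection{Proof of Lemma \ref{splitting_lemma}}\label{section_proof_lemma}
For $S\subset\{1,\dots,N\}$ and $h'\in\{h,h_0\}$, define
\begin{displaymath}
Z_{h'}(S) :=\frac{1}{N}\sum_{i\in S}(\Phi_{h'}^{i} - b_{h'}),\quad
Y_S := b_h - b^* + Z_h(S),\quad
\Gamma_S :=\langle Y_S,Z_{h_0}(S^c)\rangle_{\delta}.
\end{displaymath}

\medskip\noindent
\textbf{Average over the splits.} Put $Q := N^{-2}\sum_{i\neq j}\langle\Phi_{h}^{i} - b_h,\Phi_{h_0}^{j} - b_{h_0}\rangle_{\delta}$. Half of the sets $S$ omit a given index $j$ and, for $i\neq j$, a quarter of them contain $i$ and omit $j$. So
\begin{displaymath}
2^{-N}\sum_S\Gamma_S =\frac{\Gamma_{\emptyset}}{2} +\frac{Q}{4},
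\quad {\rm while}\quad
U_h =\left(1 -\frac{1}{N}\right)\Gamma_{\emptyset} + Q.
\end{displaymath}
Eliminating $Q$, we get
\begin{equation}\label{splitting_1}
|U_h| =\left|4\cdot 2^{-N}\sum_S\Gamma_S -\left(1 +\frac{1}{N}\right)\Gamma_{\emptyset}\right|
\leqslant 6\sum_Sw_S|\Gamma_S|,
\end{equation}
where the weights $w_S :=\frac{2}{3}2^{-N} +\frac{1}{3}\mathbf 1_{S =\emptyset}$ add up to $1$.

\medskip\noindent
\textbf{Bound on $\Gamma_S$.} Let $u_S := Y_S/\|Y_S\|_{\delta}$, with $u_S := 0$ if $Y_S = 0$, and set
\begin{displaymath}
\eta_S :=\max_{h'\in\{h,h_0\}}|\langle u_S,Z_{h'}(S^c)\rangle_{\delta}|,
\qquad
\eta :=\Big(\sum_Sw_S\eta_{S}^{2}\Big)^{1/2}.
\end{displaymath}
The key point is that $Y_S + Z_h(S^c) =\widehat b_{N,h} - b^*$ whatever the split. Taking the scalar product with $u_S$ gives
\begin{displaymath}
\|Y_S\|_{\delta} =
\langle u_S,\widehat b_{N,h} - b^*\rangle_{\delta} -\langle u_S,Z_h(S^c)\rangle_{\delta}
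\leqslant R_h +\eta_S.
\end{displaymath}
Thus $|\Gamma_S|\leqslant\eta_S\|Y_S\|_{\delta}\leqslant\eta_S(R_h +\eta_S)$. Since $\sum_Sw_S\eta_S\leqslant\eta$, Inequality (\ref{splitting_1}) yields
\begin{equation}\label{splitting_2}
|U_h|\leqslant 6\eta(R_h +\eta).
\end{equation}

\medskip\noindent
\textbf{Bound on $\eta$.} Let $s\in (0,1]$. The vector $u_S$ has norm at most $1$ and depends only on $(W^i)_{i\in S}$. Condition on these Brownian motions and apply Proposition \ref{exponential_bound}, with $u =\pm su_S$, to each of the independent paths indexed by $S^c$:
\begin{displaymath}
\mathbb E[\exp(\pm sN\langle u_S,Z_{h'}(S^c)\rangle_{\delta})]
\leqslant\exp(\mathfrak c_{\ref{exponential_bound}}Ns^2)
\textrm{ $;$ }h'\in\{h,h_0\}.
\end{displaymath}
Summing over the two values of $h'$ gives $\mathbb E[\cosh(sN\eta_S)]\leqslant 2\exp(\mathfrak c_{\ref{exponential_bound}}Ns^2)$. The function $x\mapsto\cosh(sN\sqrt x)$ is convex on $[0,\infty)$, being a power series with nonnegative coefficients. By Jensen's inequality,
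\begin{displaymath}
\mathbb E(e^{sN\eta})\leqslant 2\mathbb E[\cosh(sN\eta)]
\leqslant 2\sum_Sw_S\mathbb E[\cosh(sN\eta_S)]
\leqslant 4\exp(\mathfrak c_{\ref{exponential_bound}}Ns^2).
\end{displaymath}
Choose $s = 1\wedge\sqrt{\lambda/N}$, so that $Ns^2\leqslant\lambda$ and $sN\varepsilon = (1 +\mathfrak c_{\ref{exponential_bound}})\lambda$. Markov's inequality gives $\mathbb P(\eta >\varepsilon)\leqslant 4e^{-\lambda}$, and the lemma follows from (\ref{splitting_2}).\qed

%
\end{document}
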